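# On prediction market prices that end opposite to the median belief

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carvalho (2017) showed that a prediction market with trading rounds and position limits finds the median belief of myopic traders, and that a binary search over opening prices finds it quickly. We ask what this search reports when traders maximize their total profit. We assume that they know one another's beliefs, use pure strategies, and trade on a finite schedule, with either one turn each per round or sufficient liquidity. If a majority considers the event more likely than not, then in every equilibrium the final price after $T$ rounds tends to zero, at the exact order $1/T$. If the event occurs, the market maker's loss is asymptotically the largest that the limits allow. We then let the limit shrink by a factor $\gamma<1$ per round. For an odd number $n$ of traders, almost all beliefs, and large liquidity, the search is guaranteed to converge to the median in every equilibrium if and only if $\gamma\le 1/(n+2)$.

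*Keywords:* Prediction markets; Market scoring rules; Binary search; Farsighted traders

## 1. Introduction

We study the problem of finding a crowd's median belief about a binary event by letting its members (agents) trade. The traded contract pays one unit if the event occurs, and it is priced by the logarithmic market scoring rule (LMSR) [1].

Carvalho [2] divided such a market into rounds and limited each agent to a position of $y$ contracts per round. With myopic agents, the price then moves towards the median belief. He used this fact to build a binary search. Each round opens at the midpoint of a range of candidate prices, and the direction of the price movement decides which half of the range survives.

This search has an unusual feature: its queries are real trading opportunities, and each answer is permanent. An agent who wants to buy may therefore sell first, since one fall in the price makes contracts cheaper in every remaining round. All contracts settle on the same date, so he has no reason to discount those rounds. What does the search converge to when agents take this into account?

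We find that it converges to the endpoint of $[0,1]$ farthest from the median. An agent with belief $f$ earns about $y|f-p|$ from a round that opens at price $p$, so he wants future prices to be far from his belief. The position limits give a majority control over those prices. If most agents believe that the event has probability $0.9$, they make the market announce that it is nearly impossible, and then buy contracts almost for free.

The search can be repaired by lowering the limit from round to round, and we determine exactly how fast it must fall. The answer depends on the size of the crowd, because a majority can share the cost of reversing a round while each member enjoys the whole benefit.

In summary, we model the search as a game in which beliefs are known to the agents but not to the market maker. Under a condition on the number of turns and the liquidity, every pure equilibrium of a long market inverts the forecast (Section 3). For odd $n$, generic beliefs, and large liquidity, geometrically shrinking limits guarantee convergence to the median exactly when their ratio is at most $1/(n+2)$ (Section 4). Finally, under the inversion, the worst-case loss bound in [2] is asymptotically attained (Section 5).

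## 2. Related work

The closest work is by Carvalho [2], whose market and algorithm we analyze. His theorems assume myopic agents, and ours do not contradict them. Sethi and Vaughan [3] also assumed myopia when proving price convergence under heterogeneous beliefs.

Chen et al. [4] and Ostrovsky [5] studied forward-looking traders under market scoring rules. In their models, a trader may bluff in order to mislead other traders, and the market maker never resets the price. Our agents learn nothing from one another. Their gains come from steering the market maker.

It is well known that a patient buyer can exploit a seller who learns by posting prices. Amin et al. [6] showed that the seller cannot have vanishing average regret unless the buyer discounts. Mohri and Muñoz Medina [7] and Haghtalab et al. [8] limited the manipulation by repeating prices or delaying the reaction to feedback, and Kalinin [9] treated an undiscounted buyer over an infinite horizon. The idea that small future stakes discipline present behavior comes from this literature, which mainly bounds the seller's revenue or regret. We instead locate the outcome of every equilibrium of a game among buyers and sellers with opposed interests, and we find an exact threshold. In the bisection auction [10], truthful answers are an equilibrium, but goods are not traded at each queried price.

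Our agents' preferences over future prices are approximately single-dipped. Strategy-proof and efficient rules for such preferences select endpoints [11]. Here the preferences arise from trading profits, and votes are costly and divisible. Two steps in our proofs adapt standard backward-induction arguments, from binary voting [12] and from sequential contributions to a threshold public good [13].

## 3. Modeling the market and farsighted agents

There are $n$ risk-neutral agents with fixed beliefs $0<f_1\le\dots\le f_n<1$. For odd $n$, we write $n=2k+1$ and denote the median belief by $\tilde f=f_{k+1}$. The market runs for at most $T$ rounds. The position limit in round $t$ is

$$y_t=y\gamma^{t-1},\qquad y>0,\quad 0<\gamma\le1 .$$

The market in [2] has $\gamma=1$. We call $H=1+\gamma+\dots+\gamma^{T-1}$ the *effective horizon*, so that $H=T$ for constant limits. All proofs are in the appendices.

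### 3.1. Trading rounds and the binary search

Each round follows a fixed schedule of $N$ turns, in which every agent appears at least once and at most $K$ times. An agent's position for round $t$ starts at zero. At each of his turns, he may change it to any value in $[-y_t,y_t]$.

Let $b>0$ be the liquidity parameter of LMSR. If a round opened at price $p$ and the positions for that round add up to $x$, the current price is

$$Q(p,x)=\frac{pe^{x/b}}{1-p+pe^{x/b}} .$$

A trade that changes the total from $x$ to $x'$ costs $\int_x^{x'}Q(p,z)\,dz$.

The binary search [2, Algorithm 1] maintains a *range*, initially $[0,1]$. Round $t$ opens at the midpoint $p_t$ of the range. Let $X_t$ be the total position at the end of the round.

- If $X_t>0$, the round is a *rise*, and the upper half of the range is kept.
- If $X_t<0$, the round is a *fall*, and the lower half is kept.
- If $X_t=0$, the market *stops* and returns $p_t$.

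If the market never stops, it returns the midpoint of the range left after round $T$. We call the returned value the *final price* and denote it by $\pi$.

In [2], a round lasts until nobody wishes to trade. We use a finite schedule so that the game is well defined. This changes little for myopic agents. Prices within a round stay within $ny/(4b)$ of the opening price, so a round goes the right way whenever the median is farther away than that. For odd $n$, myopic trading thus gives $|\pi-\tilde f|\le ny/(4b)+2^{-T-1}$.

### 3.2. Agents' trading behavior

Agent $i$'s *profit* in a round is $f_i$ times his final position for that round, minus his net payments during it. His *payoff* is the sum of his profits. The beliefs are common knowledge among the agents, and all trades are observed.

Best responses need not exist, since an agent may want the total position to be negative but as close to zero as possible. We therefore use *$\varepsilon$-equilibria*. These are profiles of pure strategies in which no agent, after any history, can gain more than $\varepsilon$ by changing his strategy. They include all pure subgame-perfect equilibria.

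An $\varepsilon$-equilibrium is *Markov* if actions depend on earlier rounds only through the current range. Markov $\varepsilon$-equilibria exist for every $\varepsilon>0$: working backwards, choose at each turn an action whose payoff is within $\varepsilon/(NT)$ of the supremum.

### 3.3. Convergence to the opposite extreme

Our first result assumes that

$$\kappa:=(K-1)\left(e^{2ny/b}-1\right)<1. \tag{1}$$

This condition limits what an agent can earn by buying and selling within one round. It holds for every $b$ when each agent has one turn per round, and for every schedule when $b$ is large.

**Theorem 1.** *Fix the beliefs, the schedule, $b$, and $y$, and assume (1). There are constants $c_1,c_2,H_0>0$ with the following property. Let $\gamma$ and $T$ satisfy $H\ge H_0$, and let $\varepsilon\le y_T\min(f_1,1-f_n)/4$. If more than half of the agents have beliefs above $1/2$, then every $\varepsilon$-equilibrium satisfies*

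$$\frac{c_1}{H}\le\pi\le\frac{c_2}{H}.$$

*If more than half have beliefs below $1/2$, the same bounds hold for $1-\pi$.*

**Proof.** See Appendix B.

With constant limits, an optimistic majority thus produces a final price of order $1/T$. This holds even if all agents share the same belief, and it requires no agreement among them.

The intuition in Section 1 falls short of a proof for two reasons. The two halves of a range touch, so continuing in one need not be noticeably better than continuing in the other. Also, strategies may reward or punish earlier trades. We deal with both issues by first analyzing ranges near zero. There, every agent's payoff in every equilibrium is approximately a decreasing function of the final price alone.

### 3.4. Numerical example

The effect already appears in the two-round example of [2, Section 4.1]. The beliefs are $(0.2,0.65,0.7)$, with $b=100$, $y=5$, and $\gamma=1$. Myopic trading returns $0.625$. Let the agents take one turn each in the order $1,2,3$, and let $\varepsilon\le0.01$.

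Second-round prices are below $0.28$ after a fall, and between $0.72$ and $0.778$ after a rise. In that round, agents 2 and 3 can therefore earn more than $1.85$ and $2.10$ after a fall. They earn at most $0.64$ and $0.39$ otherwise.

Whatever agent 1 does in the first round, agent 2 can leave the total position in $[-5,2.5]$ at a loss of at most $0.375$. Agent 3 can then force a fall and earn at least $1.60$ overall. Without a fall, he earns at most $5(0.7-0.4875)+0.39<1.46$, because $Q(0.5,-5)>0.4875$. So he forces the fall.

Agent 2 can thus secure $1.85-0.375=1.475$. Without a fall, he earns at most $5(0.65-0.4875)+0.64<1.46$. Hence the first round is a fall in every $\varepsilon$-equilibrium. Agents 2 and 3 then buy almost five contracts each, and the market returns $0.375$.

## 4. Restoring convergence to the median

### 4.1. Shrinking limits

We call the beliefs *generic* if there is $c\in(0,1]$ such that

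$$|f_i-j2^{-t}|\ge \delta_t:=c\,2^{-t}t^{-2}\qquad\text{for all } i,\text{ all integers } j,\text{ and all } t\ge1. \tag{2}$$

Almost all belief profiles are generic, by the Borel–Cantelli lemma. So are all profiles of rational numbers whose reduced denominators are not powers of two, such as the one in Section 3.4.

**Theorem 2.** *Let $n$ be odd and $\gamma\le1/(n+2)$. Fix the schedule, $y$, and generic beliefs. There is $b_0$ such that, for all $b\ge b_0$, all $T$, and all $\varepsilon\le y_T^2/b$, every $\varepsilon$-equilibrium satisfies $|\pi-\tilde f|\le2^{-T-1}$.*

**Proof.** See Appendix C.

The search therefore keeps its full speed, with a liquidity that does not depend on $T$. No larger ratio gives this guarantee.

**Theorem 3.** *Let $n$ be odd and $1/(n+2)<\gamma<1$. Fix the schedule and $y$. There is a nonempty open set of belief profiles such that, for each generic profile in it, there are $\delta,b_0,\varepsilon_0,T_0>0$ with the following property. For all $b\ge b_0$, $\varepsilon\le\varepsilon_0$, and $T\ge T_0$, every Markov $\varepsilon$-equilibrium satisfies $|\pi-\tilde f|\ge\delta$.*

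**Proof.** See Appendix D.

The threshold has a simple explanation. Suppose that $k+1$ agents have beliefs at a small distance $d$ above the opening price. Each loses $d$ for every contract that he does not buy. If the round is a fall instead of a rise, each gains about $2d$ on every contract traded in the following rounds. So each is willing to give up about $2y_t\gamma/(1-\gamma)$ contracts. Against $k$ sellers, they must give up $y_t$ contracts in total. They are willing to do so when $(n+1)\gamma/(1-\gamma)>1$, that is, when $\gamma>1/(n+2)$.

### 4.2. Other searches with constant limits

One might hope to keep constant limits and change the search instead. A *reset rule* chooses the opening prices in $(0,1)$, the closing time, and the final price as deterministic functions of the signs of $X_1,X_2,\dots$ observed so far. No such rule converges quickly in all equilibria, even with a single agent.

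**Proposition 1.** *Let $n=1$ and $\gamma=1$. Fix a reset rule with at most $T$ rounds and a number $0<a<1/(4T+2)$. For all sufficiently large $b$ and every $\varepsilon>0$, there are a belief $f_1$ and an $\varepsilon$-equilibrium with $|\pi-f_1|>a$.*

**Proof.** See Appendix E.

The proof uses the familiar principle that two types who choose the same quantity must pay the same amount (cf. [14]).

## 5. The automated market maker's loss

The market maker loses at most $ny_t$ in round $t$, and hence at most $nyH$ in total. For constant limits, this is the bound $Tny$ in [2]. It was derived there from a scenario described as unrealistic, in which all agents always obtain winning contracts for free. Farsighted agents come close to that scenario in every equilibrium.

**Proposition 2.** *Under the assumptions of Theorem 1, suppose that the outcome favored by the majority occurs. Then the market maker loses $nyH-O(\log H)$ in every $\varepsilon$-equilibrium. In contrast, if $\gamma\le1/(n+2)$, the loss is less than $(n+1)y$ whatever the agents do.*

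**Proof.** See Appendix F.

## 6. Conclusion

Position limits give a majority of the agents control of the price. Under a binary search with constant limits, a myopic majority uses this control to reach the median. In our model, a farsighted majority uses it to reach the opposite extreme and to collect nearly the largest possible subsidy. For odd $n$, generic beliefs, and large liquidity, dividing the limit by $n+2$ after each round removes the problem, and dividing it by any smaller constant does not. In a large crowd this leaves very small stakes after a few rounds, so the speed of the search has a real cost.

Our results assume that agents know one another's beliefs and use pure strategies. We leave open what happens when beliefs are private. We also leave open whether farsighted agents reach the median in the version of Carvalho's market without resets. There the market maker's loss is bounded independently of $T$, so the source of profit behind Theorem 1 is absent.

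## Appendix A. Preliminaries

Write $Y_t=\sum_{s=t}^Ty_s$, so that $Y_1=yH$ and $Y_t\le Hy_t$. Let $\lambda=e^{ny/b}$. For $|x|\le ny$, we have

$$\frac1\lambda\le\frac{\partial Q}{\partial p}=\frac{e^{x/b}}{(1-p+pe^{x/b})^2}\le\lambda,\qquad\text{and hence}\qquad \frac p\lambda\le Q(p,x)\le\lambda p. \tag{3}$$

The game is symmetric under replacing prices and beliefs by their complements and positions by their negatives.

**Lemma 1.** *Assume (1). If round $t$ opens at $p$, the absolute value of agent $i$'s profit in that round is at most*

$$y_t\max\{f_i-(1-\kappa)p/\lambda,\;1-f_i\}\le y_t .$$

**Proof.** All prices in the round lie between $p^-=Q(p,-ny)$ and $p^+=Q(p,ny)$. Comparing their odds gives $p^+-p^-=(\lambda^2-1)p^-(1-p^+)$.

Suppose that the agent buys $B$ contracts and sells $S$, ending at $g=B-S$. He has at most $K$ turns, so $B+S\le2(K-1)y_t+|g|$. Equivalently, $\min(B,S)\le(K-1)y_t$. Matching purchases with sales, we see that his profit has absolute value at most

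$$y_t\max\{f_i-p^-,\,p^+-f_i\}+(K-1)y_t(p^+-p^-).$$

The last term equals $y_t\kappa p^-(1-p^+)$, which is at most both $y_t\kappa p^-$ and $y_t(1-p^+)$. The claim follows from $p^-\ge p/\lambda$. □

**Lemma 2.** *Consider the last turn of a round $t<T$. Suppose that the agent who moves can guarantee a profit above $\varepsilon$ in round $t+1$, both after a rise and after a fall. Then his move in an $\varepsilon$-equilibrium does not stop the market.*

**Proof.** If it did, he could change his trade by an arbitrarily small amount, collect that profit in round $t+1$, and abstain afterwards. This gains more than $\varepsilon$. □

Where Lemma 2 applies, we may also assume that a unilateral deviation does not stop the market. If the deviator does not have the last turn, the last mover prevents the stop. If he does have it, he can perturb his trades by arbitrarily small amounts, and our payoff bounds hold in the limit.

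## Appendix B. Proof of Theorem 1

By symmetry, assume that more than half of the agents have beliefs above $1/2$, and call them *optimists*. Fix an $\varepsilon$-equilibrium. Note that $\varepsilon<y$.

Call a range *low* if it lies in $[0,f_1/(2\lambda)]$. Once the range is low, all later prices are at most $f_1/2$, by (3). Number the agents' first turns in order, and let $\rho_i\in\{1,\dots,n\}$ be the rank of agent $i$. Define

$$v_{i,s}(p)=y_sf_i-\int_{(\rho_i-1)y_s}^{\rho_iy_s}Q(p,z)\,dz,\qquad W_{i,t}(p)=\sum_{s=t}^Tv_{i,s}(p).$$

By (3),

$$Y_t/\lambda\le-W_{i,t}'(p)\le\lambda Y_t. \tag{4}$$

**Lemma 3.** *Suppose that round $t$ opens with a low range $[l,u]$, after any history. Then no later equilibrium move stops the market before round $T$. Agent $i$'s equilibrium payoff $V_i$ from round $t$ onwards satisfies*

$$W_{i,t}(u)-\varepsilon\le V_i\le W_{i,t}(u)+n\lambda(u-l)Y_t+(n-1)\varepsilon, \tag{5}$$

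*and the equilibrium total positions satisfy*

$$\frac{f_1}2\sum_{s=t}^T(ny_s-X_s)\le n\lambda(u-l)Y_t+n\varepsilon. \tag{6}$$

**Proof.** Buying $y_s$ contracts in round $s$ earns at least $y_sf_1/2>\varepsilon$, so Lemma 2 applies.

Before agent $i$'s first turn in round $s$, the total position is at most $(\rho_i-1)y_s$. By buying $y_s$ contracts at that turn and holding them, he earns at least $v_{i,s}(p_s)\ge v_{i,s}(u)$. Doing so in every round gives the lower bound in (5).

If $g_1,\dots,g_n$ are the final positions in round $s$, the agents' profits add up to $\sum_if_ig_i-\int_0^{X_s}Q(p_s,z)\,dz$. This falls short of $\sum_iv_{i,s}(p_s)$ by

$$\sum_if_i(y_s-g_i)-\int_{X_s}^{ny_s}Q(p_s,z)\,dz\ \ge\ \frac{f_1}2(ny_s-X_s).$$

Summing over rounds, and using $p_s\ge l$ and (4), we get

$$\sum_iV_i\le\sum_iW_{i,t}(u)+n\lambda(u-l)Y_t-\frac{f_1}2\sum_{s=t}^T(ny_s-X_s).$$

Subtracting the lower bounds for all agents gives (6). Subtracting them for all agents but one gives the upper bound in (5). □

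Choose an integer $L$ with $2^L\ge32nN\lambda^2$, and put $A=16N\lambda(2L+2n+1)$. Let $t_0$ be the least $t$ for which $[0,2^{1-t}]$ is low. These constants do not depend on $\gamma$ or $T$. Let $D$ be the integer with

$$A/H\le2^{-D}<2A/H .$$

Then $D=O(\log H)$. For large $H$, we have $D\ge t_0$ and $D+L\le H/2$. In particular, $D+L\le T$, and $Y_t\ge yH/2$ for all $t\le D+L$.

Steps 1 and 2 prove the following claim: *if round $t\le D$ opens with the range $[0,2^{1-t}]$, after any history, then equilibrium play makes it a fall.*

**Step 1. $t_0\le t\le D$.** Put $w=2^{1-t}$, so that $wY_{t+L}\ge Ay$. For $j=0,\dots,2N$, let $h_j$ be the history obtained when the mover sells to the limit at each of the first $j$ turns of rounds $t$ and $t+1$. Let $\pi_j$ be the final price under equilibrium play from $h_j$. The history $h_{2N}$ contains two falls, so $\pi_{2N}\le w/4$.

None of these plays stops before round $T$. In the play from $h_j$, round $t+L$ opens with a range of length $w2^{-L}$ that contains $\pi_j$. Apply Lemma 1 to rounds $t,\dots,t+L-1$, and apply (4) and (5) to the remaining rounds. Each agent $i$'s payoff from round $t$ onwards then differs from $W_{i,t+L}(\pi_j)$ by at most

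$$E=Ly+n\varepsilon+n\lambda w2^{-L}Y_{t+L}.$$

The agent $i$ who moves at $h_j$ could move to $h_{j+1}$ and then follow his equilibrium strategy. Hence $W_{i,t+L}(\pi_{j+1})-W_{i,t+L}(\pi_j)\le2E+\varepsilon$. By (4),

$$\pi_j-\pi_{j+1}\le\frac{\lambda(2E+\varepsilon)}{Y_{t+L}}<\frac{\lambda(2L+2n+1)y}{Y_{t+L}}+2n\lambda^22^{-L}w\le\frac w{8N}.$$

Summing over $j$ gives $\pi_0<w/2$. Round $t$ is therefore a fall.

**Step 2. $t<t_0$.** We use downward induction on $t$. Consider an optimist $i$ and any play of round $t$, followed by equilibrium play.

If round $t$ is a fall, then so are rounds $t+1,\dots,D$, by the induction hypothesis. By Lemma 1, (3), and (5), his payoff from round $t$ onwards is at least

$$-Dy+W_{i,D+1}(2^{-D})-\varepsilon\ \ge\ f_iY_t-(2D+2\lambda A+1)y .$$

If round $t$ is not a fall, all opening prices from round $t$ onwards exceed $2^{-t_0}$. By Lemma 1, his payoff is at most $(f_i-\mu_i)Y_t$, where

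$$\mu_i=\min\{(1-\kappa)2^{-t_0}/\lambda,\;2f_i-1\}>0 .$$

This bound also covers plays that stop, since $f_i-\mu_i>0$. Now $Y_t\ge yH/2$ and $D=O(\log H)$. For large $H$, each optimist thus prefers every fall to every other result of the round by more than $\varepsilon$.

Call a history within round $t$ *favorable* if every optimist has chosen the position $-y_t$ at each of his turns so far. We show by backward induction that equilibrium play from a favorable history produces a fall. At the end of the round this holds because the optimists are a strict majority. A move by any other agent keeps the history favorable. An optimist can keep it favorable and thereby obtain a fall, so his equilibrium move must also lead to a fall. The start of the round is favorable, which proves the claim.

It follows that the first $D$ rounds are falls, and $\pi\le2^{-D}<2A/H$.

**Step 3. The lower bound.** Let $t\ge D$ be the last round in the initial run of falls, and let $[0,w]$ be its range. This range is low. Using $X_t<0$, $Y_t\le Hy_t$, and $\varepsilon\le y_tf_1/4$ in (6), we obtain $f_1/2\le\lambda wH+f_1/4$. Thus $w\ge f_1/(4\lambda H)$.

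Either $t=T$ and $\pi=w/4$, or the next round opens at $w/4$ and is not a fall. In both cases, $\pi\ge f_1/(16\lambda H)$. □

## Appendix C. Proof of Theorem 2

We begin with two observations that hold for every $\gamma<1$.

**Idealized payoffs.** If agent $i$ ends round $s$ with position $g$, call $g(f_i-p_s)$ his *idealized profit*. He trades at most $2Ky_s$ contracts in that round, at prices within $ny_s/(4b)$ of $p_s$. So his actual and idealized profits differ by at most $Kny_s^2/(2b)$. In an $\varepsilon$-equilibrium, no deviation at a history in round $t$ or later can therefore raise his idealized payoff by more than

$$\theta_t=\varepsilon+\frac{Kny_t^2}{b(1-\gamma^2)} .$$

Moreover, by (2), Lemma 2 applies in a round $t<T$ whenever $\theta_t<y_{t+1}\delta_{t+1}$.

**Correct paths.** Call round $s$ *correct* if it is a rise when $\tilde f>p_s$ and a fall when $\tilde f<p_s$. This definition also applies to ranges that do not contain $\tilde f$.

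Suppose that round $t$ opens at $p<\tilde f$. For $s>t$, let $p_s^+$ and $p_s^-$ be the opening prices after a rise and after a fall in round $t$, respectively, when all later rounds are correct. Then

$$p_s^-=p-2^{-s},\qquad p+2^{-s}\le p_s^+\le\tilde f+2^{-s}.$$

The second statement holds because the lower end of the range stays in $[p,\tilde f]$. For an agent with $f_i\ge\tilde f$, put $d=f_i-p$. We have $|f_i-p_s^-|=d+2^{-s}$ and $2^{-s}-d\le|f_i-p_s^+|\le\max(d,2^{-s})$. Hence

$$0\le|f_i-p_s^-|-|f_i-p_s^+|\le d+\min(d,2^{-s}). \tag{7}$$

**Choice of $b_0$.** Now let $\gamma\le1/(n+2)$. Let $r_t$ be the least positive integer with $2^{-t-r_t}\le\delta_t/2$, so that $r_t=O(1+\log t)$. Since $2\gamma<1$, the sequence $y_t/(\delta_t\gamma^{r_t})$ is bounded. Since $\varepsilon\le y_t^2/b$ for all $t\le T$, we can choose $b_0$, independently of $T$, so that $b\ge b_0$ implies

$$\theta_t\le y_t\delta_t\gamma^{r_t}/10\qquad\text{for all }t\le T. \tag{8}$$

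As $\delta_{t+1}\ge\delta_t/8$, Lemma 2 then applies in every round before $T$.

**The induction.** Call agent $i$ *straightforward* if he ends each round $s$ with the position $y_s\operatorname{sgn}(f_i-p_s)$. We prove the following statement by downward induction on $t$.

*From any history at the start of round $t$, if all agents follow the equilibrium, except possibly one who is straightforward, then all remaining rounds are correct.*

The statement is vacuous for $t=T+1$. Assume it for $t+1$, and let round $t$ open at $p$. By symmetry, suppose that $p<\tilde f$. Take an agent with $f_i\ge\tilde f$, put $d=f_i-p\ge\delta_t$, and let

$$F^\pm=\sum_{s=t+1}^Ty_s|f_i-p_s^\pm| .$$

After a rise, his idealized equilibrium payoff from the later rounds lies in $[F^+-\theta_t,F^+]$. Indeed, those rounds are correct, and they remain correct if he becomes straightforward. After a fall, the same holds with $F^-$. We apply (7), bounding its right side by $3d/2$ for $s=t+r_t$ and by $2d$ otherwise, and we sum these bounds over all $s>t$. This gives

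$$0\le F^--F^+\le dy_t\left(\frac{2\gamma}{1-\gamma}-\frac{\gamma^{r_t}}2\right).$$

Consider any history at his last turn in round $t$, and let $g$ be his equilibrium choice. His idealized payoff from round $t$ onwards is at most $gd+F^-$. Choosing $y_t$ instead gives at least $y_td+F^+-\theta_t$. Thus $(y_t-g)d\le F^--F^++2\theta_t$. By (8),

$$y_t-g<\frac{2\gamma}{1-\gamma}\,y_t\le\frac{y_t}{k+1}.$$

This bound holds for each of the agents $k+1,\dots,n$, whatever the others do in round $t$. It also holds if he is straightforward. Consequently, $X_t>(k+1)y_t-y_t-ky_t=0$, so round $t$ is correct. This completes the induction.

All $T$ rounds are correct, so the last range contains $\tilde f$. It has length $2^{-T}$, and $\pi$ is its midpoint. □

## Appendix D. Proof of Theorem 3

We use the two observations at the start of Appendix C.

**The beliefs.** Since $\gamma/(1-\gamma)>1/(n+1)$, there is $r$ with $G:=\gamma+\dots+\gamma^r>1/(n+1)$. Choose $\beta$, then $\sigma>0$, and then an integer $t\ge2$ such that

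$$\frac1{k+1}<\beta<\min(2G,2),\qquad (k+1)\beta-k\sigma>1,\qquad \frac{2^{3-t}\gamma}{1-\gamma}\le\frac\sigma2 .$$

Put $p=1/2+2^{-t}$. Let $k$ agents, the *sellers*, have beliefs in $(0,1/4)$. Let the other $k+1$ agents, the *buyers*, have beliefs in $(p,p+2^{-t-r})$. Fix a generic profile of this form.

Choose $R>t+r$ so large that $z:=y\gamma^R/(1-\gamma)$ satisfies

$$3z<(2G-\beta)(\tilde f-p)y_t,\qquad 24z\le\sigma y_t .$$

Note that $Y_{R+1}\le z$. Let $T>R$. Take $b$ so large and $\varepsilon$ so small that $\theta_1\le z$ and $\theta_1<y_{R+1}\delta_{R+1}$. These requirements do not depend on $T$. Lemma 2 then applies in rounds $1,\dots,R$.

Suppose, for a contradiction, that the first $R$ rounds of a Markov $\varepsilon$-equilibrium are all correct. Then round $t$ has the range $[1/2,1/2+2^{1-t}]$, opens at $p$, and is a rise. Let $V_i^+$ and $V_i^-$ be agent $i$'s idealized equilibrium payoffs from round $t+1$ onwards, after a rise and after a fall. By the Markov property, they do not otherwise depend on the trades in round $t$.

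**Buyers gain from a fall.** Let $i$ be a buyer, and put $d_i=f_i-p$. After a fall, every later round $s$ opens at a price of at most $p-2^{-s}$. He can buy to the limit through round $R$ and then abstain. After a rise, the rounds through $R$ are correct by assumption. Hence

$$V_i^-\ge\sum_{s=t+1}^Ry_s(d_i+2^{-s})-z,\qquad V_i^+\le\sum_{s=t+1}^Ry_s|f_i-p_s^+|+z .$$

For $s\le t+r$, we have $p_s^+=p+2^{-s}$ and $|f_i-p_s^+|=2^{-s}-d_i$. Using (7) for the other terms, we obtain

$$V_i^--V_i^+\ge2Gd_iy_t-2z. \tag{9}$$

**Sellers barely resist.** Let $i$ be a seller. All later opening prices lie in $[1/2,1/2+2^{1-t}]$, and he can sell to the limit through round $R$ and then abstain. Thus both $V_i^+$ and $V_i^-$ lie between

$$\sum_{s=t+1}^Ry_s\left(\tfrac12-f_i\right)-z\qquad\text{and}\qquad\sum_{s=t+1}^Ry_s\left(\tfrac12+2^{1-t}-f_i\right)+z .$$

At any history at his last turn in round $t$, compare his equilibrium choice $g$ with $-y_t$. This gives $(g+y_t)(p-f_i)\le|V_i^+-V_i^-|+z$. Since $p-f_i>1/4$,

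$$g+y_t\le\frac{2^{3-t}\gamma}{1-\gamma}\,y_t+12z\le\sigma y_t. \tag{10}$$

**The round is a fall.** Call a history within round $t$ *favorable* if, among the agents who have had their last turn, every buyer holds $(1-\beta)y_t$ and every seller holds at most $(\sigma-1)y_t$. We show by backward induction that equilibrium play from a favorable history produces a fall.

At the end of the round, a favorable history has $X_t\le y_t(1-(k+1)\beta+k\sigma)<0$. A turn that is not the mover's last keeps the history favorable. So does a seller's last turn, by (10). At a buyer's last turn, the feasible position $(1-\beta)y_t$ leads to a fall, by induction. By (9), his resulting idealized payoff exceeds that of any rise by at least

$$(2G-\beta)d_iy_t-2z>z\ge\theta_1 .$$

His equilibrium move therefore does not lead to a rise, and a stop is excluded by Lemma 2.

The start of round $t$ is favorable, so round $t$ is a fall. This is a contradiction. Hence some round $s\le R$ goes the wrong way, and $\pi$ and $\tilde f$ lie on opposite sides of $p_s$. By (2), $|\pi-\tilde f|\ge\delta_R$. □

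## Appendix E. Proof of Proposition 1

The rule has finitely many possible opening prices. Choose $2T+2$ beliefs in $(0,1)$ that differ from all these prices and are pairwise more than $2a$ apart. For large $b$, no price in any round can reach one of these beliefs. For each of them, the profit $fg-\int_0^gQ(p,z)\,dz$ from a round is then monotone in the final position $g\in[-y,y]$.

Fix a sequence of signs. The supremum of the agent's payoff over trading plans with those signs is approached by letting each position tend to $-y$, $0$, or $y$. There are finitely many sign sequences. So the supremum over all plans, for belief $f$, equals $fq_f-C_f$, where $(q_f,C_f)$ is a limit of total quantities and total payments of feasible plans, and $q_f/y\in\{-T,\dots,T\}$.

Two of the chosen beliefs, $f$ and $f'$, must have $q_f=q_{f'}$. An agent with either belief can use the other's plans, so $C_f=C_{f'}$. Hence a single plan is within $\varepsilon$ of optimal for both beliefs. For each belief, it extends to an $\varepsilon$-equilibrium by backward induction at the histories off its path. The two equilibria have the same final price, which is more than $a$ away from $f$ or from $f'$. □

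## Appendix F. Proof of Proposition 2

The market maker's loss in round $s$ is $\int_0^{X_s}(\omega-Q(p_s,z))\,dz$, where $\omega\in\{0,1\}$ is the contract's payout. Its absolute value is at most $ny_s$. The total loss is thus at most $nyH$. If $\gamma\le1/(n+2)$, this is at most $ny(n+2)/(n+1)<(n+1)y$.

For the lower bound, assume by symmetry that the optimists are a majority and $\omega=1$. By Appendix B, round $D+1$ opens with the low range $[0,2^{-D}]$, and $2^{-D}Y_{D+1}\le2Ay$. By (6),

$$\sum_{s>D}X_s\ge nY_{D+1}-O(1).$$

By (3), the market maker's net receipts in those rounds are at most $n\lambda2^{-D}Y_{D+1}=O(1)$. The first $D$ rounds contribute at least $-nDy$ to the loss, and $Y_{D+1}\ge y(H-D)$. The loss is therefore at least $nyH-2nDy-O(1)=nyH-O(\log H)$. □
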